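# A short proof of the stochastic regret bound for the Online Newton Step

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Wintenberger's high-probability regret bound for the Online Newton Step with stochastically exp-concave losses and unbounded gradients. One elementary inequality, obtained by symmetrization, compares the conditional risk directly with the quantity that the algorithm controls. No self-normalized martingale inequality is needed, and the constants improve. We also determine in what sense the bound holds for every competitor.

**Keywords:** Stochastic online learning, Online Newton Step, exponential supermartingales

## 1 Introduction

In Stochastic Online Convex Optimization (SOCO), a learner chooses points $x_t$ in a convex body $\mathcal K\subset\mathbb R^d$ and faces random losses $\ell_t$, which may be dependent and non-convex. Let $L_t$ be the conditional expectation of $\ell_t$ given the past. The stochastic regret against a competitor $x\in\mathcal K$ is
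$$R_T(x)=\sum_{t=1}^T L_t(x_t)-\sum_{t=1}^T L_t(x).$$

The main theorem of Wintenberger (2022, Theorem 6) concerns the Online Newton Step (ONS) under Conditions **(H1)**–**(H3)** below. For each $x\in\mathcal K$, with probability at least $1-3\delta$, for all $T\ge1$,
$$R_T(x)\le\frac3{2\alpha}\Big(1+d\log\Big(1+\frac{2\alpha^2D^2(TG_2^2+G_{\psi_2}^2\log(\delta^{-1}))}9\Big)\Big)+\Big(\frac{4\alpha(G_{\psi_2}D)^2}9+\frac{18}\alpha\Big)\log(\delta^{-1}).\tag{1}$$
This note gives a simpler proof of (1).

**Related works.** ONS and its pathwise analysis are due to Hazan et al. (2007). High-probability fast rates for iid data under boundedness assumptions appear in Mahdavi et al. (2015), Mehta (2017) and van der Hoeven et al. (2023). Liautaud et al. (2026) combine **(H2)** with gradient clipping and self-normalized inequalities.

The only proof of (1) that we know is the original one, whose method is kept in Wintenberger (2024). It starts from the self-normalized inequality of Bercu and Touati (2008), and removes the centering with Young's and Jensen's inequalities. This leaves an empirical quadratic variation, which a second deviation bound exchanges for its compensator. A free parameter is then tuned so that the compensators cancel, and a third deviation bound controls the gradient norms.

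The closest precedent for our approach is the "second-order adjustment" lemma of Koolen et al. (2016). It also puts a linear and a quadratic term in one exponential moment, but for variables in $[-1,1]$.

**Our contributions.** Everything before the third deviation bound is replaced by inequality (3), which follows from $\cosh u\le e^{u^2/2}$, $e^u\ge1+u$ and a geometric series. The Bercu–Touati inequality, the uncentering, the deviation bound for the quadratic variation and the tuning step all disappear. We keep the pathwise ONS computation, Ville's inequality, and the geometric series of Wintenberger (2022, Proposition 5) with its application to the gradient norms. All three are proved here.

Section 3 contains the proof. Section 4 is a complement on the supremum of $R_T$ over $\mathcal K$ and is not needed for (1).

## 2 Preliminaries and assumptions

Let $(\mathcal F_t)_{t\ge0}$ be a filtration and write $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. The loss $\ell_t$ is $\mathcal F_t$-measurable and $x_t$ is $\mathcal F_{t-1}$-measurable. Put $L_t=\mathbb E_{t-1}[\ell_t]$, $g_t=\nabla\ell_t(x_t)$ and $\|z\|_A^2=z^\top Az$. We use the assumptions and the algorithm of the original theorem, as spelled out in its revised version (Wintenberger, 2024).

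**(H1)** $\mathcal K$ has diameter $D<\infty$. Each $\ell_t$ is a.s. continuously differentiable with integrable gradient, and $\nabla L_t=\mathbb E_{t-1}[\nabla\ell_t]$.

**(H2)** For some $\alpha>0$, almost surely, for all $t\ge1$ and $x,y\in\mathcal K$,
$$L_t(y)-L_t(x)\le\nabla L_t(y)^\top(y-x)-\frac\alpha2\,\mathbb E_{t-1}\big[(\nabla\ell_t(y)^\top(y-x))^2\big].$$

**(H3)** For some $G_{\psi_2},G_2>0$ and all $k,t\ge1$, $x\in\mathcal K$, almost surely,
$$\begin{aligned}
\mathbb E_{t-1}[(g_t^\top(x_t-x))^{2k}]&\le k!\,(G_{\psi_2}D)^{2(k-1)}\,\mathbb E_{t-1}[(g_t^\top(x_t-x))^2],\\
\mathbb E_{t-1}[\|g_t\|^{2k}]&\le k!\,G_{\psi_2}^{2(k-1)}\,\mathbb E_{t-1}[\|g_t\|^2],\\
\mathbb E_{t-1}[\|g_t\|^2]&\le G_2^2.
\end{aligned}$$

The exchange of gradient and expectation in **(H1)** is also used in the original paper.

**Algorithm 1** (ONS, Hazan et al., 2007). Given $\gamma>0$, start from $x_1\in\mathcal K$ and $A_0=(\gamma D)^{-2}I_d$. After observing $g_t$, set
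$$A_t=A_{t-1}+g_tg_t^\top,\qquad x_{t+1}=\arg\min_{z\in\mathcal K}\big\|z-(x_t-\gamma^{-1}A_t^{-1}g_t)\big\|_{A_t}.$$

Our only martingale tool is the inequality of Ville (1939), recalled in Appendix A.1. If $(Z_t)$ is adapted and $\mathbb E_{t-1}[e^{Z_t}]\le1$, then with probability at least $1-\delta$ we have $\sum_{t=1}^TZ_t\le\log(\delta^{-1})$ for all $T\ge1$.

## 3 Symmetrization yields the fast rate of ONS

### 3.1 An exponential inequality

Take $\gamma=\alpha/3$ and $X_t=\gamma g_t^\top(x_t-x)$. Condition **(H2)** bounds $\gamma R_T(x)$ by the sum of the terms $\mathbb E_{t-1}[X_t-\frac32X_t^2]$, whereas ONS controls the sum of the terms $X_t-\frac12X_t^2$. We compare the two directly.

**Proposition 1.** *Suppose that $\mathbb E[X^{2k}]\le k!\,b^{2(k-1)}\mathbb E[X^2]<\infty$ for some $b>0$ and all $k\ge1$. Then*
$$\mathbb E\Big[\exp\Big(\frac{X^2}{b^2+c}\Big)\Big]\le1+\frac{\mathbb E[X^2]}c,\qquad c>0,\tag{2}$$
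*and, with $\kappa=b^2+2$,*
$$\mathbb E\Big[\exp\Big(\frac{\frac12X^2-X}\kappa\Big)\Big]\le1+\frac{\mathbb E[\frac32X^2-X]}\kappa.\tag{3}$$

**Proof.** By the exponential series, the left side of (2) is at most $1+\mathbb E[X^2]\sum_{k\ge1}b^{2(k-1)}/(b^2+c)^k$, and this geometric series sums to $1/c$.

For (3), add the mirror image of the integrand. Since $\cosh u\le e^{u^2/2}$ and $\frac1{2\kappa}+\frac1{2\kappa^2}\le\frac1{2(\kappa-1)}=\frac1{b^2+\kappa}$,
$$e^{(X^2/2-X)/\kappa}+e^{(X^2/2+X)/\kappa}=2e^{X^2/(2\kappa)}\cosh(X/\kappa)\le2e^{X^2/(b^2+\kappa)}.$$
The second term on the left is at least $1+(X^2/2+X)/\kappa$. By (2), the right side has mean at most $2+2\mathbb E[X^2]/\kappa$. Take expectations and subtract. $\square$

### 3.2 The regret bound

For $0<\delta<1$, write
$$C_T=\frac3{2\alpha}\Big(1+d\log\Big(1+\frac{2\alpha^2D^2(TG_2^2+G_{\psi_2}^2\log(\delta^{-1}))}{9d}\Big)\Big).$$

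**Theorem 2.** *Assume **(H1)**–**(H3)** and run ONS with $\gamma=\alpha/3$. For each $x\in\mathcal K$, with probability at least $1-2\delta$, for all $T\ge1$,*
$$R_T(x)\le C_T+\Big(\frac{\alpha(G_{\psi_2}D)^2}3+\frac6\alpha\Big)\log(\delta^{-1}).$$

Both terms, and the failure probability, are at most their counterparts in (1). Hence Theorem 2 implies (1).

**Proof.** Let $X_t=\gamma g_t^\top(x_t-x)$ and $\kappa=(\gamma G_{\psi_2}D)^2+2$.

*The pathwise bound.* Projection onto $\mathcal K$ does not increase the $A_t$-distance to $x$, so
$$\gamma^2\|x_{t+1}-x\|_{A_t}^2\le\|\gamma(x_t-x)-A_t^{-1}g_t\|_{A_t}^2=\gamma^2\|x_t-x\|_{A_{t-1}}^2+X_t^2-2X_t+g_t^\top A_t^{-1}g_t.$$
Since $A_{t-1}=A_t-g_tg_t^\top$, the last term equals $1-\det A_{t-1}/\det A_t$, which is at most $\log(\det A_t/\det A_{t-1})$. Sum over $t$, use $\gamma^2\|x_1-x\|_{A_0}^2\le1$, and apply the AM–GM inequality to the eigenvalues of $A_T$:
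$$\sum_{t=1}^T(2X_t-X_t^2)\le1+\log\frac{\det A_T}{\det A_0}\le1+d\log\Big(1+\frac{\gamma^2D^2}d\sum_{t=1}^T\|g_t\|^2\Big).\tag{4}$$

*The deviations.* Put
$$Z_t=\frac{\mathbb E_{t-1}[X_t-\frac32X_t^2]-(X_t-\frac12X_t^2)}\kappa,\qquad Z_t'=\frac{\|g_t\|^2-2G_2^2}{2G_{\psi_2}^2}.$$
By **(H3)**, conditionally on $\mathcal F_{t-1}$, we can apply (3) to $X_t$ with $b=\gamma G_{\psi_2}D$, and (2) to $\|g_t\|$ with $b^2=c=G_{\psi_2}^2$. As $1+u\le e^u$, this gives $\mathbb E_{t-1}[e^{Z_t}]\le1$ and $\mathbb E_{t-1}[e^{Z'_t}]\le1$. By Ville's inequality, with probability at least $1-2\delta$, for all $T\ge1$,
$$\sum_{t=1}^TZ_t\le\log(\delta^{-1})\qquad\text{and}\qquad\sum_{t=1}^T\|g_t\|^2\le2\big(TG_2^2+G_{\psi_2}^2\log(\delta^{-1})\big).\tag{5}$$
On this event, **(H2)** with $\alpha=3\gamma$, followed by (4) and (5), gives
$$\gamma R_T(x)\le\sum_{t=1}^T\mathbb E_{t-1}\big[X_t-\tfrac32X_t^2\big]=\sum_{t=1}^T\big(X_t-\tfrac12X_t^2\big)+\kappa\sum_{t=1}^TZ_t\le\gamma C_T+\kappa\log(\delta^{-1}).\tag{6}$$
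Divide by $\gamma=\alpha/3$. $\square$

**Remark 1.** The bound on $\sum_tZ_t$ does not use the ONS recursion. It applies to any predictable $x_t\in\mathcal K$ and any predictable competitors $x_t^{(i)}\in\mathcal K$ for which the first line of **(H3)** holds. Suppose an aggregation rule guarantees $\sum_tX_t\le B_T(\sum_tX_t^2)^{1/2}$ for some random $B_T$. Then $\sum_t(X_t-X_t^2/2)\le B_T^2/2$, so (6) holds with probability at least $1-\delta$ with $3B_T^2/(2\alpha)$ in place of $C_T$. This is the conversion from pathwise to stochastic regret needed for Bernstein Online Aggregation in Wintenberger (2022, Section 4). We do not revisit the pathwise analysis of that algorithm.

## 4 A competitor chosen in hindsight costs a larger constant

In Theorem 2, as in the original proof, $x$ is fixed before the losses are drawn. The revised arXiv version of Wintenberger (2024) writes (1) with $\sup_{x\in\mathcal K}R_T(x)$ on the left. That stronger statement is false with the constants of (1), even at a single time $T$.

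**Proposition 3.** *There is a SOCO problem with $d=1$ and bounded gradients, satisfying **(H1)**–**(H3)**, with the following property. For ONS with $\gamma=\alpha/3$, every $\delta\in(0,1)$ and every sufficiently large even $T$, the quantity $\sup_{x\in\mathcal K}R_T(x)$ exceeds the right side of (1) with probability greater than $1/2$.*

The construction is in Appendix A.2. The rate $O(d\log T+\log(\delta^{-1}))$ does hold for the supremum. It follows by averaging the same supermartingale over $x$, as shown in Appendix A.3.

**Corollary 4.** *In the setting of Theorem 2, with probability at least $1-2\delta$, for all $T\ge1$,*
$$\sup_{x\in\mathcal K}R_T(x)\le C_T+\frac1{2\alpha}+\Big(\frac{\alpha(G_{\psi_2}D)^2}3+\frac6\alpha\Big)\Big(\log(\delta^{-1})+d\log\big(T(1+\alpha G_2D)^2\big)\Big).$$

## 5 Conclusion and future works

Keeping the linear and quadratic terms in one exponent reduces the stochastic analysis of ONS to inequality (3) and a bound on the gradient norms. For a competitor chosen in hindsight, Proposition 3 and Corollary 4 leave open the best coefficient of $d\log T$. In particular, we do not know whether it must depend on $G_{\psi_2}$.

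## A Appendix

### A.1 The maximal inequality of Ville (1939)

Let $(M_T)$ be a nonnegative supermartingale with $M_0=1$, and let $\tau=\inf\{T:M_T>\delta^{-1}\}$. For every $n$, optional stopping gives
$$\delta^{-1}\mathbb P(\tau\le n)\le\mathbb E[M_{\tau\wedge n}]\le1.$$
Hence $\mathbb P(\tau<\infty)\le\delta$. The statement in Section 2 is the case $M_T=\exp(\sum_{t\le T}Z_t)$.

### A.2 Proof of Proposition 3

*The problem.* Take $D=1/100$, $\mathcal K=[-D/2,D/2]$, $x_1=0$, $\alpha=3$ and $\gamma=1$. Let $(\xi_k)$ be independent uniform signs, and let $\mathcal F_{2k-1}=\mathcal F_{2k}=\sigma(\xi_1,\dots,\xi_k)$. Define
$$g_{2k-1}=2\xi_k,\qquad g_{2k}=-3\xi_k,\qquad\ell_t(x)=g_t(x-x_t)+2g_t^2(x-x_t)^2.$$
Conditions **(H1)** and **(H3)** hold with $G_{\psi_2}=G_2=3$. The numbers $g_t^2$ are deterministic, $L_t''=4g_t^2$, and $|\ell_t'|\le1.12|g_t|$ on $\mathcal K$. Since $3\cdot1.12^2<4$, Condition **(H2)** holds. At $T=2n$, the right side of (1) is $\frac12\log n+O(1)$.

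*The trajectory.* We have $A_{2k}=D^{-2}+13k$ and $A_{2k-1}=A_{2k}-9$. Put $a_k=3/A_{2k}-2/A_{2k-1}$, so that $0<a_k\le1/A_{2k}$ and $a_k\sim1/(13k)$. The unprojected iterates, defined by $u_1=0$ and $u_{t+1}=u_t-g_t/A_t$, satisfy
$$u_{2k+1}=\sum_{j=1}^ka_j\xi_j,\qquad|u_{2k+1}-u_{2k}|\le0.03D.$$
Since $\sum_ka_k^2\le D^2/13$, Kolmogorov's maximal inequality gives $\mathbb P(\sup_k|u_{2k+1}|>0.4D)\le25/52$. Thus, on an event $E$ of probability at least $27/52$, every $u_t$ lies in $\mathcal K$ and $x_t=u_t$ for all $t$.

*The regret.* Fix $n$. For $k\le n$ set
$$v_k=u_{2n+1}-u_{2k-1}=\sum_{j=k}^na_j\xi_j,\qquad w_k=u_{2n+1}-u_{2k}=\frac{3\xi_k}{A_{2k}}+\sum_{j=k+1}^na_j\xi_j.$$
The conditional mean of $g_t$ is $0$ at odd times and $g_t$ at even times. Therefore, on $E$, the regret $R_{2n}(u_{2n+1})$ equals
$$W_n:=\sum_{k=1}^n\big(3\xi_kw_k-8v_k^2-18w_k^2\big).$$
This quadratic form in the signs is defined on the whole probability space. Its mean is
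$$\mathbb E[W_n]=\sum_{k=1}^n\Big(\frac9{A_{2k}}-\frac{162}{A_{2k}^2}-(26k-18)a_k^2\Big)\sim\frac7{13}\log n.$$
For $i<j$, the coefficient of $\xi_i\xi_j$ in $W_n$ is
$$a_j\big(3-(52i-36)a_i-108/A_{2i}\big),$$
which is $O(1/j)$ uniformly in $i$. These products of signs are orthonormal, so $\operatorname{Var}(W_n)=O(\log n)$. By Chebyshev's inequality, $W_n/\log n\to7/13$ in probability. The claim follows because $7/13>1/2$ and $\mathbb P(E)>1/2$. $\square$

### A.3 Proof of Corollary 4

We combine the method of mixtures (Robbins, 1970) with the volume argument of Blum and Kalai (1999). Make the dependence of $X_t$ and $Z_t$ on $x$ explicit, and let $\mu$ be the uniform law on $\mathcal K$. Each $Z_t(x)$ is a polynomial in $x$ with $\mathcal F_t$-measurable coefficients. By Tonelli's theorem,
$$M_T=\int\exp\Big(\sum_{t=1}^TZ_t(x)\Big)\mu(dx)$$
is a nonnegative supermartingale with $M_0=1$. With probability at least $1-2\delta$, both $M_T\le\delta^{-1}$ and the second inequality of (5) hold for all $T$. We work on this event.

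Define
$$Q_T(x)=\sum_{t=1}^T\mathbb E_{t-1}\Big[g_t^\top(x_t-x)-\frac\alpha2\big(g_t^\top(x_t-x)\big)^2\Big].$$
By **(H2)**, $R_T\le Q_T$ on $\mathcal K$. Since (4) holds for all $x$ simultaneously, the identity in (6) gives $\kappa\sum_{t\le T}Z_t(x)\ge\gamma(Q_T(x)-C_T)$ for every $x\in\mathcal K$.

Let $N=T(1+\alpha G_2D)^2\ge1$. The function $Q_T$ is concave, and its oscillation on $\mathcal K$ is at most $T(G_2D+\alpha G_2^2D^2/2)\le N/(2\alpha)$. Let $x^*$ maximize $Q_T$ over $\mathcal K$. By concavity, $Q_T\ge Q_T(x^*)-1/(2\alpha)$ on the set $(1-1/N)x^*+\mathcal K/N\subset\mathcal K$, which has $\mu$-measure $N^{-d}$. Hence
$$N^{-d}\exp\Big(\frac\gamma\kappa\Big(Q_T(x^*)-\frac1{2\alpha}-C_T\Big)\Big)\le M_T\le\delta^{-1}.$$
Take logarithms and use $\sup_{\mathcal K}R_T\le Q_T(x^*)$. $\square$
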